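# The Strength of Aggregation for Multi-Dimensional Group Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dey and Richard obtained facets of the two-dimensional infinite group problem by adding its rows with integer weights and applying a one-row cut to the sum. We determine how much of a multi-row group problem such cuts capture. Take a pure integer group problem whose columns generate a finite group with invariant factors $d_1\ge\dots\ge d_n$. We compare its optimal value with the bound given by all group cuts from $k$ aggregated rows, where $k<n$ is fixed. Outside any fixed fraction of the right-hand-sides, the ratio is $O(\log(d_{k+1}\cdots d_n))$, and for every group some instance attains this order. For the worst right-hand-side, we determine the largest ratio over every group up to a factor $O(n)$. When $n=2$ and $k=1$ it has order $d_2+d_1/p$, where $p$ is the least prime factor of $d_2$. We also show that, for every nonzero rational right-hand-side, no bounded number of rounds of one-row cuts from aggregations of the original rows approximates the three-gradient facets of the two-dimensional problem within a constant factor. Finally, we prove matching logarithmic bounds for mixed integer problems with a fixed number of rows and positively spanning continuous columns.

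## 1 Introduction.

A simple way to use several rows of a simplex tableau is to combine them with integer multipliers and to derive a one-row cut from the result. Dey and Richard [14] proved that this turns continuous piecewise linear facets of the one-dimensional infinite group problem into facets of the two-dimensional problem. They showed that every continuous piecewise linear facet with two gradients arises in this way, and they constructed facets with three gradients that do not. This leaves open how much the additional facets are worth once all aggregated cuts are available.

For pure integer programs, the introduction of [14] recalls an observation of Gomory [16]: if the tableau generates a cyclic group, then a second row gives nothing. Dey and Richard note that this does not cover every pure integer program, but they expect the main benefit of several rows to come from the continuous variables.

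Later comparisons have mostly concerned the model in which all nonbasic variables are continuous, so that aggregated one-row cuts are split cuts. Basu, Bonami, Cornuéjols and Margot [5] showed that split cuts can be arbitrarily weaker than two-row cuts in that model. Basu, Cornuéjols and Molinaro [6] and Del Pia, Wagner and Weismantel [11] studied how often this happens. Averkov, Basu and Paat [3] proved that the loss is bounded when the number of rows and a rational right-hand-side are fixed. Bodur et al. [9] and Dey, Iroume and Wang [12] studied a different operation, the aggregation of inequalities with nonnegative multipliers. Louveaux, Poirrier and Salvagnin [22] evaluated multi-row models computationally. We know of no earlier determination of the strength of aggregated group cuts for noncyclic groups.

Let $G$ be the finite group generated by the columns of a pure integer group problem, with invariant factors $d_1\ge\dots\ge d_n$. For a right-hand-side $r\in G$, let $z(r)$ be the optimal value, and let $z_k(r)$ be the bound given by all group cuts from all integer aggregations into $k$ rows. We obtain the following results.

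1. *Most right-hand-sides.* Let $h=d_{k+1}\cdots d_n$. For every instance, $z(r)\le 600\,\epsilon^{-1}\ln(100h)\,z_k(r)$ outside a fraction $\epsilon$ of the right-hand-sides. Conversely, for fixed $k$ and every group with $h$ large, some instance has $z(r)/z_k(r)=\Omega(\log h)$ outside a fraction $h^{-1/4}$.

2. *The worst right-hand-side.* Up to a factor $O(n)$, the largest ratio over all instances is $d_1$ if $n\ge k+2$. It is $d_{k+1}+d_1/p$ if $n=k+1$, where $p$ is the least prime factor of $d_{k+1}$.

3. *Repeated aggregation.* For large primes $q$, there are two-row instances with denominator $q$ on which $(\log q)^{\Omega(1)}$ rounds of one-row cuts, taken from aggregations of the original rows, are needed to reach a constant fraction of $z(r)$ for most $r$.

The first result is a quantitative form of Gomory's observation. The bound involves neither the dimensions of the tableau nor the $k$ largest invariant factors. The second result shows that the exceptional right-hand-sides cannot be avoided: a group with a cyclic subgroup of index two can already give a ratio proportional to $|G|$. In particular, two rows can be arbitrarily stronger than all aggregated one-row cuts without any continuous variable.

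In §2 we define the bounds that are compared, and in §3 we describe them by subadditive functions. In §4 we prove the logarithmic upper bound in Theorem 7. In §5 we construct matching instances in Theorem 12. The worst right-hand-side is treated in §6, with the result in Theorem 18. In §7 we study repeated aggregation in Theorem 21 and apply it to three-gradient facets in Corollary 23. In §8 we give the mixed integer version of the logarithmic bounds in Theorem 24. Open questions are collected in §9.

## 2 The Group Problem.

In this section we introduce the group problem and its aggregations. See Gomory [17] and Gomory and Johnson [18] for background.

We write $I^m=\mathbb R^m/\mathbb Z^m$ and denote its zero by $o$. For $x\in I^1$, $\|x\|$ is the distance from $x$ to the nearest integer. For $x\in I^m$, it is the largest such distance over the coordinates. Dropping the bounds on the basic variables of a rational tableau, and reading its rows modulo 1, gives the following problem.

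**Definition 1 (Instance)** *Let $G$ be a finite subgroup of $I^m$. An instance over $G$ consists of columns $g_1,\dots,g_N$ that generate $G$ and of costs $c\in\mathbb R^N_+$. For $r\in G$, let*
$$X(r)=\Big\{t\in\mathbb Z^N_+ \;\Big|\; \sum_j g_jt_j=r\Big\},\qquad z(r)=\min\{c^Tt\mid t\in X(r)\}.$$

**Definition 2 (Aggregation closure)** *For $k\ge1$ and $\lambda\in\mathbb Z^{k\times m}$, let $X_\lambda(r)$ be the set of $t\in\mathbb Z_+^N$ with $\sum_j\lambda g_jt_j=\lambda r$ in $I^k$. We define*
$$P_k(r)=\bigcap_{\lambda\in\mathbb Z^{k\times m}}\operatorname{conv}X_\lambda(r),\qquad z_k(r)=\min\{c^Tt\mid t\in P_k(r)\}.$$

Each $X_\lambda(r)$ is the sum of a finite set and $|G|\,\mathbb Z_+^N$. Its convex hull is therefore a polyhedron with recession cone $\mathbb R^N_+$. Only finitely many of these polyhedra are distinct.

Clearly $z_1\le z_k\le z$. The function $z$ is subadditive, that is, $z(u+v)\le z(u)+z(v)$. So is $z_k$, because $P_k(u)+P_k(v)\subseteq P_k(u+v)$.

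We write
$$G\cong\mathbb Z_{d_1}\times\dots\times\mathbb Z_{d_n},\qquad d_{i+1}\mid d_i,\quad d_n\ge2,$$
and set $d_i=1$ for $i>n$. We call $n$ the *rank* and $d_1$ the *exponent* of $G$, and we define
$$h_k(G)=d_{k+1}d_{k+2}\cdots d_n .$$
When $G$ and $k$ are clear we write $h$. A *character* is a continuous homomorphism into $I^1$.

We use two standard facts. First, the $i$th invariant factor of a subgroup or quotient of $G$ divides $d_i$. Second, every character of $G$ has the form $u\mapsto\lambda u$ with $\lambda\in\mathbb Z^{1\times m}$.

For a program with integer data and basis matrix $A_B$, the group $G$ is a subgroup of $A_B^{-1}\mathbb Z^m/\mathbb Z^m$. By the Smith normal form, for $k<m$ the number $h$ divides the greatest common divisor of the minors of $A_B$ of order $m-k$. Equality holds when $G$ is the whole group.

## 3 Valid inequalities.

We next describe $P_k(r)$ in a way that depends only on the abstract group $G$.

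**Definition 3 ($k$-row function)** *A subgroup $H$ of $G$ is a $k$-kernel if $G/H$ has rank at most $k$. A $k$-row function is a subadditive function $\phi:G\to\mathbb R_+$ that vanishes on some $k$-kernel.*

A $k$-row function is constant on the cosets of that kernel. A finite abelian group embeds in $I^k$ exactly when its rank is at most $k$. Hence the $k$-kernels are the kernels of the maps $\lambda:G\to I^k$, and there are at most $|G|^k$ of them.

Every $k$-kernel has index at most $d_1\cdots d_k=|G|/h$. The product of the cyclic factors after the $k$th is a $k$-kernel of order $h$.

**Proposition 4** *A vector $t\in\mathbb R^N_+$ belongs to $P_k(r)$ iff $\sum_j\phi(g_j)t_j\ge\phi(r)$ for every $k$-row function $\phi$.*

**Proof:** If $\phi$ vanishes on the kernel of $\lambda$, then subadditivity gives the inequality on $X_\lambda(r)$.

Conversely, suppose that $t\notin\operatorname{conv}X_\lambda(r)$. Then some $a\in\mathbb R^N_+$ satisfies $a^Tt<\phi(r)$, where $\phi(u)=\min\{a^Tt'\mid t'\in X_\lambda(u)\}$. This is a $k$-row function with $\phi(g_j)\le a_j$, so $t$ violates its inequality. □

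Linear interpolation extends a subadditive function from a finite subgroup of $I^1$ to a subadditive function on $I^1$; see [18]. Thus $P_1(r)$ is exactly the set cut out by the aggregated inequalities of Dey and Richard [14].

The minimum of $c^Tt$ over $X_\lambda(r)$ is the minimum of $z$ over a coset of the kernel of $\lambda$. Therefore
$$z_k(r)\ge\min_{v\in H}z(r+v)\qquad\text{for every $k$-kernel }H. \tag{1}$$
When $n\le k$ we may take $H=\{o\}$ and obtain $z_k=z$. This is Gomory's observation.

## 4 A bound for most right-hand-sides.

In this section we prove that aggregation loses a factor of at most $O(\log h)$ for most $r$. Either (1) already gives a good bound somewhere, or a fraction $1/h$ of the group is cheap. In the second case we combine the one-row functions $\|\chi(\cdot)\|$, with weights given by a Fourier transform.

The method is in the spirit of Banaszczyk's transference theorems [4] and of the diameter bound of Alon and Milman [1]. Because $z(u)$ and $z(-u)$ may be very different, we convolve three copies of a density. The smoothing effect of three convolutions was used for Fisher information by Bobkov, Chistyakov and Götze [8]. We include the torus for use in §8.

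**Proposition 5** *Let $\Gamma$ be $I^m$ or a finite subgroup of $I^m$, with uniform probability measure $\operatorname{vol}$. Let $z:\Gamma\to\mathbb R_+$ be continuous and subadditive, with $z(o)=0$ and $R=\max z>0$. Assume that $\operatorname{vol}\{z\le R/12\}\ge1/V$, where $V\ge 1$. Then there are summable weights $w_\chi\ge0$, indexed by the characters of $\Gamma$, such that $\psi(u)=\sum_\chi w_\chi\|\chi(u)\|$ satisfies*
$$\psi\le z\qquad\text{and}\qquad\max\psi\ge\frac{R}{150\ln(100V)}.$$

**Proof:** Let $\beta=12\ln(100V)/R$, and let $f$ be the probability density proportional to $e^{-\beta z}$. Define $F=\sqrt{f*f*f}$. By Parseval's identity, $\sum_\chi|\hat F(\chi)|^2=1$. The proof has three steps.

*Step 1: the nonzero characters carry at least $1/5$ of this sum.* Since $\int e^{-\beta z}\ge e^{-\beta R/12}/V$, the set $\{z\ge R/6\}$ has probability at most $Ve^{-\beta R/12}=1/100$ under $f$. By subadditivity, the complement of $B=\{z<R/2\}$ has probability at most $3/100$ under $F^2$.

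If $z(u^*)=R$, then $B$ and $u^*-B$ are disjoint, so $\operatorname{vol}B\le1/2$. The Cauchy–Schwarz inequality on $B$ and on its complement gives
$$\hat F(0)=\int F\le\sqrt{1/2}+\sqrt{3/100}<\sqrt{4/5}.$$

*Step 2: for every $u\in\Gamma$,*
$$\|F-F(\cdot-u)\|_{L^2}\le2\beta z(u). \tag{2}$$
Let $y=e^{-\beta z(u)}$. Subadditivity gives $f(x)\ge yf(x-u)$ for all $x$. If $y=1$, both sides have the same integral, so $f$ and $F$ are invariant under translation by $u$.

Assume now that $y<1$. Then $\sigma(x)=(f(x)-yf(x-u))/(1-y)$ is a probability density, and by telescoping
$$f(x)=\sum_{j\ge0}(1-y)y^j\sigma(x-ju).$$
With $\sigma_3=\sigma*\sigma*\sigma$, it follows that
$$F(x)^2=\sum_{j\ge0}a_j\,\sigma_3(x-ju),\qquad a_j=\binom{j+2}{2}(1-y)^3y^j .$$
The same formula with $a_{j-1}$ in place of $a_j$, where $a_{-1}=0$, gives $F(x-u)^2$. We apply the reverse triangle inequality for the Euclidean norm at each $x$ and integrate. This yields
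$$\|F-F(\cdot-u)\|^2_{L^2}\le\sum_{j\ge0}\big(\sqrt{a_j}-\sqrt{a_{j-1}}\big)^2\le\sum_{j\ge0}\frac{(a_j-a_{j-1})^2}{a_j}. \tag{3}$$

Let $b_j=(j+1)(1-y)^2y^j$. Both $(a_j)$ and $(b_j)$ sum to 1, and
$$y(a_j-a_{j-1})=(1-y)(b_j-a_j),\qquad b_j^2/a_j\le2(1-y)y^j .$$
The last sum in (3) therefore equals
$$(y^{-1}-1)^2\Big(\sum_jb_j^2/a_j-1\Big)\le(y^{-1}-1)^2.$$
Hence the left side of (2) is at most $e^{\beta z(u)}-1$. This proves (2) when $\beta z(u)\le1$. Otherwise (2) holds because $\|F\|_{L^2}=1$.

*Step 3: the weights.* Set $w_\chi=(2/\beta)|\hat F(\chi)|^2$. We have $|1-e^{2\pi ix}|\ge4\|x\|$. By the Cauchy–Schwarz inequality, Parseval's identity and (2),
$$\psi(u)\le\frac2\beta\Big(\sum_\chi|\hat F(\chi)|^2\|\chi(u)\|^2\Big)^{1/2}\le\frac1{2\beta}\|F-F(\cdot-u)\|_{L^2}\le z(u).$$
For a nonzero character, the mean of $\|\chi(u)\|$ is $(1-d^{-2})/4$ if $\chi$ has odd order $d$, and it is $1/4$ otherwise. It is thus at least $1/5$. By Step 1, the mean of $\psi$ is at least $2/(25\beta)=R/(150\ln(100V))$. □

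**Proposition 6** *For every instance over $G$, $\max z\le150\ln(100h)\max z_k$.*

**Proof:** We may assume that $R=\max z>0$. Let $H$ be a $k$-kernel of order $h$. If some coset of $H$ misses $\{z\le R/12\}$, then $\max z_k>R/12$ by (1).

Otherwise $\{z\le R/12\}$ has at least $|G|/h$ elements, and Proposition 5 applies with $V=h$. Each $\|\chi(\cdot)\|$ is a one-row function, and $c_j\ge z(g_j)\ge\psi(g_j)$. By Proposition 4, every $t\in P_1(r)$ satisfies
$$c^Tt\ge\sum_j\psi(g_j)t_j\ge\psi(r).$$
Thus $z_k\ge\psi$, and the result follows. □

To pass from maxima to individual right-hand-sides we use Kneser's theorem [20]. For nonempty subsets $Y,A$ of a finite abelian group $\Gamma$, it states that
$$|Y+A|\ge|Y+S|+|A+S|-|S|,$$
where $S$ is the stabilizer of $Y+A$.

Suppose that $A$ contains $o$ and generates $\Gamma$. If $Y+A\ne\Gamma$, then $A$ meets at least two cosets of $S$, and so $|Y+A|\ge|Y|+|A|/2$. It follows that every element of $\Gamma$ is a sum of at most $2|\Gamma|/|A|$ elements of $A$.

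**Theorem 7** *Let $k\ge1$, $0<\epsilon<1$ and $h=h_k(G)$. For every instance over $G$,*
$$z(r)\le\frac{600\ln(100h)}{\epsilon}\,z_k(r) \tag{4}$$
*holds for all but at most $\epsilon|G|$ right-hand-sides $r\in G$.*

**Proof:** Assume by contradiction that the set $E$ on which (4) fails has more than $\epsilon|G|$ elements. Let $r_0$ maximize $z_k$ over $E$, and take any $\rho>z_k(r_0)$. Let $J=\{j\mid c_j\le2\rho\}$. The columns in $J$ form an instance over the subgroup $G'$ that they generate. We mark its data with primes.

Let $r\in E$, and let $t\in P_k(r)$ be optimal. Then $\sum_{j\notin J}t_j\le1/2$. For each $\lambda$, the vector $t$ is the mean of a random point of $X_\lambda(r)$. This point vanishes outside $J$ with probability at least $1/2$.

In particular $\lambda r\in\lambda G'$ for every $\lambda$, so $r\in G'$. Conditioning on the same event shows that $2t_J$ dominates a point of $\operatorname{conv}X'_\lambda(r)$. Hence $2t_J\in P'_k(r)$ and $z_k'(r)\le2\rho$.

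The set $A=\{u\in G'\mid z'_k(u)\le2\rho\}$ therefore contains $E$. It also contains $o$ and the columns in $J$. By the consequence of Kneser's theorem above, $\max z'_k\le4\rho/\epsilon$. Since $h_k(G')\le h$, Proposition 6 gives
$$z(r_0)\le z'(r_0)\le600\ln(100h)\,\rho/\epsilon .$$
Letting $\rho$ decrease to $z_k(r_0)$ contradicts $r_0\in E$. □

## 5 A family of instances attaining the bound.

In this section we show that the logarithm in Theorem 7 is needed for every group. We construct a single fractional point that survives all aggregated cuts for all right-hand-sides.

**Definition 8 (Universal)** *Let $g_1,\dots,g_N\in G$. A vector $t\in\mathbb R^N_+$ is universal if $\sum_j\phi(g_j)t_j\ge\max\phi$ for every $k$-row function $\phi$.*

If a universal vector exists, then the $g_j$ generate $G$. Otherwise a nonzero character $\chi$ would vanish on them, and $\|\chi(\cdot)\|$ would violate the definition. By Proposition 4, a universal vector lies in $P_k(r)$ for every $r\in G$.

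For a $k$-kernel $H$ and probability distributions $\mu,\nu$ on $G$, let
$$\langle\mu,\nu\rangle=|G/H|\sum_{Y\in G/H}\mu(Y)\nu(Y),\qquad\kappa_H(\mu)=\langle\mu,\mu\rangle .$$
We have $1\le\kappa_H\le|G|/h$. The function $\kappa_H$ is convex and invariant under translation, so convolution does not increase it.

Let $\mu^u$ denote the translate of $\mu$ by $u$. If $u$ is uniform on $G$ and $a$ is a nonzero integer, then
$$\mathbb E\langle\mu,\nu^u\rangle=1,\qquad\mathbb E\langle\mu,\nu^{au}\rangle\le|a|^k. \tag{5}$$
The inequality holds because the image of $au$ in $G/H$ is uniform on a subgroup of index at most $|a|^k$.

Second moment arguments for random generators go back to Erdős and Rényi [15]; see also Alon and Roichman [2]. Here we need near uniformity in every quotient of rank at most $k$, while most of $G$ remains out of reach.

**Lemma 9** *Let $t\in\mathbb R^N_+$. Assume that for every $k$-kernel $H$ there is a random vector $\tau\in\mathbb Z^N_+$ with $\mathbb E\tau\le t$, such that the law $\mu$ of $\sum_jg_j\tau_j$ satisfies $\kappa_H(\mu)\le5/4$. Then $10t$ is universal.*

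**Proof:** Let $\phi$ be a $k$-row function vanishing on $H$, and let $\alpha=\sum_j\phi(g_j)t_j$. By subadditivity, the mean of $\phi$ under $\mu$ is at most $\alpha$. Thus $B=\{\phi\le5\alpha\}$ satisfies $\mu(B)\ge4/5$.

Since $B$ is a union of cosets of $H$, the Cauchy–Schwarz inequality gives $\mu(B)^2\le\kappa_H(\mu)|B|/|G|$. Hence $|B|>|G|/2$, so $B+B=G$ and $\max\phi\le10\alpha$. □

We will use the following elementary bound, valid for $x>0$:
$$\Big|\Big\{a\in\mathbb Z_+^D\;\Big|\;\sum_ia_i\le x\Big\}\Big|\le\min\big\{(e(1+x/D))^D,\ (e(1+D/x))^x\big\}. \tag{6}$$
From now on $\ell=\ln h$. The first set of columns reduces every $\kappa_H$ to a fixed power of $\ell$.

**Lemma 10** *For every $k$ there is a positive integer $b$ with the following property. If $h$ is sufficiently large and $|G|\le h^{k+1}$, then there are positive integers $M,D$ and elements $u_1,\dots,u_D\in G$ such that:*

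1. *at most $h^{-2/5}|G|$ elements have the form $\sum_ia_iu_i$ with $a\in\mathbb Z^D_+$ and $\sum_ia_i\le\ell MD$;*
2. *the law $\mu_0$ of $\sum_ia_iu_i$, for $a$ uniform on $\{0,\dots,M-1\}^D$, satisfies $\kappa_H(\mu_0)\le\ell^{\,b}$ for every $k$-kernel $H$.*

**Proof:** Let $\eta=1/(20(k+1))$ and $M=\lceil\ell^{2/\eta}\rceil$. Let $D$ be the largest integer with $M^D\le|G|h^{-1/2}$. For large $h$,
$$M^{\eta D}\le h^{1/20},\qquad M^D\ge|G|h^{-1/2}/M\ge h^{1/3}. \tag{7}$$
By (6), the number of vectors in the first statement is at most
$$(\ell^2M)^D\le M^{(1+\eta)D}\le h^{-2/5}|G|.$$
That statement therefore holds for every choice of the $u_i$.

Now choose the $u_i$ independently and uniformly. Fix $H$, and let $\kappa_i$ be the value of $\kappa_H$ at the law of $a_1u_1+\dots+a_iu_i$. The sequence $(\kappa_i)$ is nonincreasing.

Expand $\kappa_i$ over pairs of values of $a_i$. The equal pairs contribute $\kappa_{i-1}/M$. The other pairs contribute a nonnegative amount whose conditional expectation, given $u_1,\dots,u_{i-1}$, is at most $M^k$ by (5).

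Let $b_0=k+1+(1+3(k+1)^2)/\eta$. We say that step $i$ *fails* if
$$\kappa_{i-1}>M^{b_0}\qquad\text{and}\qquad\kappa_i>2\kappa_{i-1}/M.$$
By Markov's inequality, this has conditional probability at most $M^{k+1-b_0}$. By (7), the probability that at least $\eta D$ steps fail is at most
$$2^DM^{(k+1-b_0)\eta D}\le M^{-3(k+1)^2D}\le|G|^{-(k+1)}.$$
There are at most $|G|^k$ kernels. Hence we can fix the $u_i$ so that fewer than $\eta D$ steps fail for every $H$.

Suppose that $\kappa_D>M^{b_0}$ for some $H$. Then each step that does not fail multiplies $\kappa$ by at most $2/M\le M^{-(1-\eta)}$. Using (7), we obtain
$$\kappa_D\le\frac{|G|}{h}M^{-(1-2\eta)D}\le Mh^{-2/5}<1,$$
a contradiction. Thus $\kappa_D\le M^{b_0}\le\ell^{\,b}$ for an integer $b$ that depends only on $k$. □

**Construction 11** *Take the columns $u_1,\dots,u_D$ of Lemma 10, each with cost $1/(MD)$. Add $b+1$ blocks of $W=\lceil72(k+1)^2\ell\rceil$ columns each. These columns have cost 1 and are chosen independently and uniformly from $G$.*

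**Theorem 12** *For every $k\ge1$ there are $\delta>0$ and $h_0$ with the following property. Over every $G$ with $h=h_k(G)\ge h_0$, there is an instance such that $z_k(r)\le1$ for all $r\in G$, while $z(r)\ge\delta\ln h$ for all but at most $h^{-1/4}|G|$ right-hand-sides.*

**Proof:** We first assume that $|G|\le h^{k+1}$ and use Construction 11.

*Step 1: a universal vector of bounded cost.* Fix a $k$-kernel $H$. Starting from $\mu=\mu_0$, we process the blocks in order. Within a block, we examine the columns in turn and maintain a list $S$ of accepted columns, initially empty. We accept $g$ if
$$\sum_{g'\in S}\langle\mu^{g'},\mu^g\rangle\le\tfrac98|S|.$$
By (5) and Markov's inequality, each column is accepted with conditional probability at least $1/9$. By the Chernoff bound, the final list has $|S|\ge W/18\ge\ell$, except with probability at most $e^{-W/72}\le|G|^{-(k+1)}$.

At the end of the block we replace $\mu$ by $\mu'=|S|^{-1}\sum_{g\in S}\mu^g$. The acceptance rule gives
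$$\kappa_H(\mu')\le\kappa_H(\mu)/|S|+9/8.$$

By a union bound, we can fix the columns so that $|S|\ge W/18$ in every block and for every $H$. After $b+1$ blocks we then have, for large $h$,
$$\kappa_H(\mu)\le\ell^{-1}+\tfrac98(1-\ell^{-1})^{-1}\le5/4.$$
This distribution uses each $u_i$ fewer than $M$ times, together with one uniformly chosen accepted column from each block. Let $t$ equal $M$ on the $u_i$ and $18/W$ on the other columns. By Lemma 9, $10t$ is universal. Its cost is $10+180(b+1)$, which depends only on $k$.

*Step 2: few right-hand-sides are cheap.* Let $0<\delta'\le1$. By Lemma 10 and (6), the number of $r$ with $z(r)\le\delta'\ell$ is at most
$$h^{-2/5}|G|\cdot\Big(e\Big(1+\frac{(b+1)W}{\delta'\ell}\Big)\Big)^{\delta'\ell}.$$
Since $W/\ell$ is bounded in terms of $k$, the last factor is at most $h^{1/10}$ when $\delta'=\delta'(k)$ is small enough. Dividing all costs by $10+180(b+1)$ proves the theorem in this case.

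*Step 3: arbitrary groups.* Let $G_0=d_{k+1}G$ and $\bar G=G/G_0$. Then $h_k(\bar G)=h$ and $|\bar G|=d_{k+1}^kh\le h^{k+1}$. Take the instance and the universal vector $\bar t$ constructed for $\bar G$. Lift its columns $\bar g_j$ to columns $g_j\in G$, and add every element of $G_0$ as a column of cost 0. The value $z(r)$ equals the value of the instance over $\bar G$ at $r+G_0$.

If $\phi$ is a $k$-row function on $G$, then its minimum over the cosets of $G_0$ is a $k$-row function $\bar\phi$ on $\bar G$. Therefore
$$\max\phi\le\max\bar\phi+\max_{u\in G_0}\phi(u)\le\sum_j\phi(g_j)\bar t_j+\sum_{u\in G_0}\phi(u).$$
Thus $\bar t$, extended by ones on the new columns, is universal and has the same cost. □

For example, Theorems 7 and 12 show that over the two-row group $\mathbb Z_q\times\mathbb Z_q$, the largest advantage that two-row cuts can have over all aggregated one-row cuts on most right-hand-sides is $\Theta(\log q)$.

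## 6 The worst right-hand-side.

For a nontrivial group $G$, let $\gamma_k(G)$ be the least number such that $z(r)\le\gamma_k(G)z_k(r)$ for every instance over $G$ and every $r\in G$. We begin with an example showing that $\gamma_k(G)$ is not bounded in terms of $h$.

**Example 13** *Let $M\ge2$ and $r=(0,\frac1{2M})\in I^2$. Take the three columns $r+(\frac12,0)$, $r+(0,\frac12)$ and $r+(\frac12,\frac12)$, each with cost 1. They generate $G\cong\mathbb Z_{2M}\times\mathbb Z_2$, so $h_1(G)=2$.*

*Every $\lambda\in\mathbb Z^{1\times2}$ annihilates one of the three elements of order two. Hence every $X_\lambda(r)$ contains a unit vector, and $(1,1,1)\in P_1(r)$.*

*Doubling the second row shows that every $t\in X(r)$ satisfies $t_1+t_2+t_3\equiv1\pmod M$. No unit vector lies in $X(r)$. Thus $z_1(r)\le3$ and $z(r)\ge M+1$, and the ratio exceeds $|G|/12$.* □

This example also shows that the factor $1/\epsilon$ in Theorem 7 has the right order.

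We first prove upper bounds. The next lemma is a weak form of a theorem of Klopsch and Lev [19].

**Lemma 14** *Let $A$ generate a finite abelian group $\Gamma$ of rank at most $n$ and exponent $d$. Then every element of $\Gamma$ is a sum of at most $n(d-1)$ elements of $A$.*

**Proof:** We may assume that $d\ge2$. Choose $a_1,a_2,\ldots\in A$, each outside the subgroup generated by its predecessors, until $\Gamma$ is generated. Let $\nu_i\in[2,d]$ be the successive indices of these subgroups. Every element equals $\sum_ix_ia_i$ with $0\le x_i<\nu_i$, and $\prod_i\nu_i=|\Gamma|\le d^n$. Since $(x-1)/\ln x$ is increasing,
$$\sum_i(\nu_i-1)\le\frac{d-1}{\ln d}\sum_i\ln\nu_i\le n(d-1).\qquad\square$$

**Proposition 15** *We have $\gamma_k(G)\le nd_1$. If $n=k+1$ and $p$ is the least prime factor of $d_{k+1}$, then $\gamma_k(G)\le n(d_{k+1}+d_1/p)$.*

**Proof:** Fix an instance and $r\in G$, and let $A=\{u\mid z(u)\le z_k(r)\}$. By (1), $A$ meets $r+H$ for every $k$-kernel $H$. It suffices to deduce from this property that $r$ is a sum of at most the stated number of elements of $A$.

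The subgroup $G'$ generated by $A$ contains $r$. Otherwise some character vanishes on $G'$ but not at $r$, and its kernel violates the property. Every $k$-kernel of $G'$ is the intersection of $G'$ with a $k$-kernel of $G$, so the property also holds in $G'$. If $G'$ has rank at most $k$, then $r\in A$. Otherwise the bounds for $G'$ are no larger than those for $G$. We may therefore assume that $A$ generates $G$. Lemma 14 now gives the first bound.

Let $n=k+1$ and $d=d_{k+1}$. For each $k$-kernel $H$ of order $d$, choose $v_H\in H$ with $r+v_H\in A$. Let $v$ be one of these elements, and let $\Gamma$ be the subgroup generated by the differences $v_H-v$. Then $d\,\Gamma=\{o\}$.

One of these differences is $o$. By Lemma 14, every element of the coset $nd(r+v)+\Gamma$ is therefore a sum of $nd$ elements of $A$. Let $d'$ be the exponent of $G/\Gamma$. By Lemma 14 again, $r-nd(r+v)$ is congruent modulo $\Gamma$ to a sum of at most $nd'$ elements of $A$. Hence $r$ is a sum of at most $n(d+d')$ elements of $A$.

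We have $d'\mid d_1$ and $d_1\mid dd'$, so $d_1/d'$ divides $d$. Thus either $d'\le d_1/p$, and we are done, or $d'=d_1$.

In the second case some character $\chi$ of order $d_1$ vanishes on $\Gamma$. Choose $a$ with $\chi(a)=1/d_1$. Then $G=\langle a\rangle\oplus\ker\chi$ and $\ker\chi\cong\mathbb Z_{d_2}\times\dots\times\mathbb Z_{d_n}$. Let $a'$ generate the last factor. The subgroups
$$H_1=\langle a'\rangle,\qquad H_2=\langle a'+(d_1/d)a\rangle$$
are both $k$-kernels of order $d$. We obtain $\chi(v_{H_2})=\chi(v_{H_1})=0$. Since $\chi$ is injective on $H_2$, it follows that $v_{H_2}=o$ and $r\in A$. □

For the lower bounds we generalize Example 13. We will make all the other elements of a coset of $r$ cheap, using a fractional point whose cost does not grow with the size of the coset.

**Lemma 16** *Every finite abelian group $K$ has a subset $S$ such that $|\{x\in S\mid x-v\notin S\}|\ge|K|/200$ for every nonzero $v\in K$.*

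**Proof:** If $|K|\le200$, take $S=\{o\}$. Otherwise choose $S$ uniformly among all subsets of $K$. For fixed $v\neq o$, the count has mean $|K|/4$, and changing the membership of one element changes it by at most 1. By McDiarmid's inequality [23], the count is below $|K|/8$ with probability at most $e^{-|K|/32}<1/|K|$. A union bound over $v$ completes the proof. □

**Proposition 17** *Let $K$ be a subgroup of $G$ with $|K|\ge3$, such that $G/K$ is cyclic of order $M\ge6$. Assume that every $k$-kernel $H$ satisfies $H\cap K\ne\{o\}$ or $H+K=G$. Then $\gamma_k(G)\ge M/1200$.*

**Proof:** Let $a+K$ generate $G/K$, let $r=5a$, and take $S\subseteq K$ from Lemma 16. We use the $|K|$ columns
$$2a+x\quad(x\in S),\qquad3a-y\quad(y\in K\setminus S),$$
each with cost 1. We add columns of cost $M$ that generate $G$.

Consider a solution that uses no added column, $n_1$ columns of the first kind and $n_2$ of the second kind. Then $2n_1+3n_2\equiv5\pmod M$. Equality with 5 would force $n_1=n_2=1$ and $x=y$, which is impossible. Hence $2n_1+3n_2>M$. It follows that $z(r)\ge M/3$.

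Let $\phi$ be a $k$-row function vanishing on $H$, and let $\alpha$ be the mean of $\phi$ over the columns of cost 1. For nonzero $v\in K$, the element $r+v$ is the sum of each of at least $|K|/200$ disjoint pairs of these columns. Therefore $\phi(r+v)\le200\alpha$.

If $H\cap K\ne\{o\}$, this gives $\phi(r)\le200\alpha$. Otherwise $-r$ is congruent modulo $H$ to an element of $K$. Since $|K|\ge3$, that element equals $v+v'$ with $v,v'\in K$ nonzero. Then $r\equiv(r+v)+(r+v')\pmod H$, so $\phi(r)\le400\alpha$.

By Proposition 4, the vector with value $400/|K|$ on each column of cost 1, and 0 elsewhere, belongs to $P_k(r)$. Thus $z_k(r)\le400$. □

**Theorem 18** *Let $G$ be a nontrivial finite subgroup of $I^m$ of rank $n$, and let $k\ge1$.*

1. *If $n\le k$, then $\gamma_k(G)=1$.*
2. *If $n=k+1$ and $p$ is the least prime factor of $d_{k+1}$, then*
$$\frac{d_{k+1}+d_1/p}{2400}\le\gamma_k(G)\le n\,(d_{k+1}+d_1/p).$$
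3. *If $n\ge k+2$, then $d_1/1200\le\gamma_k(G)\le nd_1$.*

**Proof:** The first statement follows from (1), and the upper bounds are Proposition 15. For the lower bounds we apply Proposition 17. Its conclusion is trivial when $M<6$. Its hypotheses on $K$ hold whenever $K$ has rank larger than $k$, because such a group cannot embed in $G/H$.

If $n\ge k+2$, let $K$ be the product of all cyclic factors but the first. Its rank exceeds $k$, and $M=d_1$.

If $n=k+1$, we use two subgroups. First let $K$ consist of the elements whose first coordinate is a multiple of $d_1/p$. It contains $\mathbb Z_p^{k+1}$, and $M=d_1/p$.

Next let $K$ be the product of the first $k$ factors, so that $M=d_{k+1}\le|K|$. A $k$-kernel $H$ has at least $d_{k+1}$ elements, so $H\cap K=\{o\}$ implies $H+K=G$. Averaging the two lower bounds proves the second statement. □

## 7 Repeated aggregation and three-gradient facets.

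A cut that does not follow from aggregated cuts might still be obtained by applying them several times. In this section we show that no bounded number of rounds suffices, even approximately.

**Definition 19 (Rounds)** *Let $P_k^0(r)=\mathbb R^N_+$ and*
$$P_k^{i+1}(r)=\bigcap_{\lambda\in\mathbb Z^{k\times m}}\operatorname{conv}\big(P_k^i(r)\cap X_\lambda(r)\big).$$

Thus a new cut may use all cuts from earlier rounds, the integrality of every $t_j$, and $k$ aggregations of the original rows. The definition does not include forming a new group from a new basis with integer slack variables, since the integrality of those slacks can encode all the original rows.

By induction, each $P^i_k(r)$ is closed under adding nonnegative vectors.

**Lemma 20** *If $t$ is universal and integer, then $it\in P_k^i(r)$ for all $i\ge0$ and all $r\in G$.*

**Proof:** The case $i=0$ is clear. Assume that $it\in P^i_k(r)$, and let $r'=r-i\sum_jg_jt_j$. For every $\lambda$,
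$$it+X_\lambda(r')\subseteq P^i_k(r)\cap X_\lambda(r).$$
Since $t\in\operatorname{conv}X_\lambda(r')$, we conclude that $(i+1)t\in P_k^{i+1}(r)$. □

The universal vector of §5 is not integer, so we modify the blocks of Construction 11. We write $G_q=(\frac1q\mathbb Z/\mathbb Z)^m$.

**Theorem 21** *Let $m>k\ge1$. There is $\delta>0$ such that, for every sufficiently large prime $q$, some instance over $G_q$ has the following properties.*

1. *It has an integer universal vector of cost at most 1. Hence $\min\{c^Tt\mid t\in P^i_k(r)\}\le i$ for all $i$ and $r$.*
2. *We have $z(r)\ge(\ln q)^\delta$ for all but at most $q^{-1/4}|G_q|$ right-hand-sides.*

**Proof:** Here $h=q^{m-k}$ and $|G_q|\le h^{k+1}$. Take the columns of Lemma 10, each with cost $1/(MD)$. Add $3b+3$ blocks of
$$W=\lceil5(k+1)^2\ell/\ln\ell\rceil$$
independent uniform columns, each with cost $1/W$. For large $q$ we have $W<q$.

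Fix a $k$-kernel $H$, start from $\mu=\mu_0$, and process the blocks in order. For a column $g$ of the current block, let $\mu[g]=W^{-1}\sum_{a=0}^{W-1}\mu^{ag}$. Since $q$ is prime, $ag$ is uniform for $0<|a|<W$. The equality in (5) gives
$$\mathbb E\,[\kappa_H(\mu[g])-1]=(\kappa_H(\mu)-1)/W.$$
We accept $g$ if $\kappa_H(\mu[g])-1\le(\kappa_H(\mu)-1)/\sqrt W$.

Given the earlier blocks, the columns are rejected independently, each with probability at most $W^{-1/2}$. Thus at least half are accepted, except with probability at most $2^WW^{-W/4}$. This is at most $|G_q|^{-(k+1)}$ for large $q$. We then replace $\mu$ by the average of $\mu[g]$ over the accepted columns. By convexity, this divides $\kappa_H-1$ by at least $\sqrt W\ge\ell^{1/3}$.

By a union bound, we can fix the columns so that at least half are accepted in every block and for every $H$. The final distribution satisfies $\kappa_H\le1+1/\ell\le5/4$. It uses each new column at most once in expectation. By Lemma 9, the vector with value $10M$ on the $u_i$ and 10 on the new columns is universal. Its cost is $10(3b+4)$.

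By Lemma 10 and (6), for $0<\delta'\le1$ the number of $r$ with $z(r)\le\ell^{\delta'}$ is at most
$$h^{-2/5}|G_q|\cdot\big(e(1+\ell^{\delta'})\big)^{(3b+3)W}.$$
The last factor is at most $h^{1/10}$ if $\delta'$ is small in terms of $k$ and $q$ is large. Dividing the costs by $10(3b+4)$ and taking $\delta=\delta'/2$ completes the proof. □

We now transfer this result to the infinite group problem. A function $\phi:I^m\to\mathbb R_+$ is *valid* for the right-hand-side $r\ne o$ if $\sum_j\phi(g_j)t_j\ge1$ whenever $\sum_jg_jt_j=r$, with finitely many $g_j\in I^m$ and $t_j\in\mathbb Z_+$. Every valid function is bounded below by a minimal valid function, and minimal functions are subadditive; see [7, 18].

The next theorem is due to Lebair and Basu [21, Theorem 1], who state it for extreme functions. The function constructed in their proof is minimal, piecewise linear and genuinely $m$-dimensional, and it has $m+1$ gradients. It is therefore a facet by the theorem of Basu, Hildebrand, Köppe and Molinaro [7].

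**Theorem 22** *Let $r\in I^m\setminus\{o\}$ be rational. Every continuous minimal valid function for $r$ is a uniform limit of continuous piecewise linear facets for $r$ with $m+1$ gradients.* □

**Corollary 23** *Let $m>k\ge1$, let $r\in I^m\setminus\{o\}$ be rational, and let $i\ge1$ and $\epsilon>0$. There are a continuous piecewise linear facet $\phi$ for $r$ with $m+1$ gradients, finitely many rational columns $g_j$, and a point $\bar t\in P_k^i(r)$ such that $\sum_j\phi(g_j)\bar t_j<\epsilon$.*

**Proof:** Take the instance and the universal vector $t$ of Theorem 21, and let $Z=(\ln q)^\delta$. At most $(2Z+1)^m$ points of $G_q$ lie within distance $Z/q$ of $r$. For large $q$, none of them is $o$.

Apply a uniformly random automorphism of $G_q$ to the columns. This preserves universality. Each of these points then has $z<Z$ with probability at most $2q^{-1/4}$. For large $q$ we may therefore assume that all of them have $z\ge Z$.

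The function
$$\theta(x)=\min_{u\in G_q}\{z(u)+q\|x-u\|\}$$
is subadditive on $I^m$, and $\theta(r)\ge Z$. Hence $\theta/Z$ is valid. Let $\phi_0\le\theta/Z$ be minimal. It is subadditive and satisfies $\phi_0(x)\le q\|x\|/Z$, so it is continuous.

Choose $u\in G_q$ with $\|r-u\|\le1/q$, and add the column $g_0=r-u$. By induction on $i$, the set $P^i_k(r)$ of the enlarged instance contains $\{1\}\times P^i_k(u)$. By Lemma 20 it contains $\bar t=(1,it)$. Moreover,
$$\sum_j\phi_0(g_j)\bar t_j\le(1+i)/Z<\epsilon$$
for large $q$. A sufficiently close approximation of $\phi_0$ from Theorem 22 preserves this strict inequality. □

Take $m=2$ and $k=1$. By [14], every continuous piecewise linear facet with two gradients is obtained in one round. By Corollary 23, the facets with three gradients are not approximated within any constant factor by any fixed number of rounds.

Two-row cuts of infinite split rank are known from Cook, Kannan and Schrijver [10]; see also Dey and Louveaux [13]. Those results concern exact derivation by split cuts in the presence of continuous variables.

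## 8 Mixed Integer Extension.

We now allow arbitrary integer columns $g_j\in I^m$ with costs $c\ge0$. We add finitely many continuous columns $v_l\in\mathbb R^m$ with costs $c'_l>0$, and we assume that they positively span $\mathbb R^m$. The constraint becomes
$$\sum_jg_jt_j+\sum_lv_ls_l=r\ \text{ in }I^m,\qquad t\in\mathbb Z_+^N,\quad s\ge0 .$$
For $r\in I^m$ we define $z(r)$ and $z_k(r)$ as before, using infima.

Let $z^C(r)$ be the optimal value when $t$ is fixed to zero. The role of $h$ is now played by
$$\Lambda=\frac{\max z^C}{\max z}\ge1,$$
which measures how expensive it is to rely on the continuous variables alone. We assume that $\max z>0$.

**Theorem 24** *Let $m>k\ge1$, and consider mixed integer instances as above.*

1. *For every instance, there is a set of right-hand-sides of measure at least $1/2$ on which*
$$z(r)\le300\ln\big(100(13\Lambda)^m\big)\,z_1(r).$$
2. *There is $\delta=\delta(m,k)>0$ such that, for every sufficiently large $\Lambda_0$, some instance with $\Lambda\le\Lambda_0$ has $z_k(r)\le1$ for all $r$ and $z(r)\ge\delta\ln\Lambda_0$ outside a set whose measure tends to 0 as $\Lambda_0\to\infty$.*

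**Proof:** The function $z$ is subadditive and bounded by a multiple of $\|\cdot\|$, so it is continuous. Let $R=\max z$ and $a=\lceil12\Lambda\rceil\le13\Lambda$.

The set
$$Q=\Big\{\sum_lv_ls_l\;\Big|\;s\ge0,\ c'^Ts\le\Lambda R\Big\}$$
satisfies $Q+\mathbb Z^m=\mathbb R^m$. Hence $a^m$ translates of the image of $Q/a$ cover $I^m$. Since $z\le R/12$ on this image, Proposition 5 applies with $V=(13\Lambda)^m$.

For each character $\chi\in\mathbb Z^{1\times m}$, the inequality
$$\sum_j\|\chi g_j\|\,t_j+\sum_l|\chi v_l|\,s_l\ge\|\chi r\|$$
is valid for the row aggregated by $\chi$. We add these inequalities with the weights $w_\chi$. The coefficient of $t_j$ is $\psi(g_j)\le c_j$. By Fatou's lemma, the coefficient of $s_l$ is at most
$$\liminf_{\epsilon\downarrow0}\psi(\epsilon v_l)/\epsilon\le c'_l.$$
Thus $z_1\ge\psi$. The function $\psi$ is continuous and subadditive, so $\{\psi<\frac12\max\psi\}$ has measure at most $1/2$. This proves the first statement.

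For the second statement, let $q=\lfloor\Lambda_0/m\rfloor$. Take the instance of Theorem 12 over $G_q$, and let $Z$ denote its lower bound, which is a constant multiple of $\ln q$. Add the positive and negative unit vectors as continuous columns, each with cost $q$.

Every $r$ can be written as $u+s$ with $u\in G_q$ and $s\in[0,1/q]^m$. Hence $z_k(r)\le1+m$.

If $z(r)<Z$, then $r$ is within distance $Z/q$ of one of at most $q^{m-1/4}$ exceptional points of $G_q$. These right-hand-sides have measure at most $q^{-1/4}(2Z)^m$, which tends to 0.

Finally, $\max z^C\le mq$ and $\max z\ge Z\ge1$ for large $q$, so $\Lambda\le\Lambda_0$. Dividing all costs by $1+m$ completes the proof. □

## 9 Conclusion.

We compared a multi-row group problem with the closure of all its integer aggregations into a fixed number $k$ of rows. In the pure integer case, the largest loss on most right-hand-sides has order $\log(d_{k+1}\cdots d_n)$. The largest loss on a single right-hand-side is given, up to a factor $O(n)$, by Theorem 18. For mixed integer problems with a fixed number of rows and positively spanning continuous columns, a large loss on more than half of the right-hand-sides requires $\Lambda$ to be exponentially large in that loss.

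These results concern the strength of bounds for group relaxations. They do not address the time needed to find the cuts. Three questions remain open: (1) the dependence of the logarithmic bound on $k$, (2) the number of rounds needed in §7, for which we have only a lower bound, and (3) whether multipliers as good as those of Proposition 5 can be found efficiently when the number of rows is fixed.

## References

[1] N. Alon and V. D. Milman, *λ₁, isoperimetric inequalities for graphs, and superconcentrators*, J. Combin. Theory Ser. B **38** (1985), 73–88.

[2] N. Alon and Y. Roichman, *Random Cayley graphs and expanders*, Random Structures Algorithms **5** (1994), 271–284.

[3] G. Averkov, A. Basu, and J. Paat, *Approximation of corner polyhedra with families of intersection cuts*, SIAM J. Optim. **28** (2018), 904–929.

[4] W. Banaszczyk, *New bounds in some transference theorems in the geometry of numbers*, Math. Ann. **296** (1993), 625–635.

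[5] A. Basu, P. Bonami, G. Cornuéjols, and F. Margot, *On the relative strength of split, triangle and quadrilateral cuts*, Math. Program. **126** (2011), 281–314.

[6] A. Basu, G. Cornuéjols, and M. Molinaro, *A probabilistic analysis of the strength of the split and triangle closures*, Proc. IPCO 2011, Springer, 2011.

[7] A. Basu, R. Hildebrand, M. Köppe, and M. Molinaro, *A (k+1)-slope theorem for the k-dimensional infinite group relaxation*, SIAM J. Optim. **23** (2013), 1021–1040.

[8] S. G. Bobkov, G. P. Chistyakov, and F. Götze, *Fisher information and the central limit theorem*, Probab. Theory Related Fields **159** (2014), 1–59.

[9] M. Bodur, A. Del Pia, S. S. Dey, M. Molinaro, and S. Pokutta, *Aggregation-based cutting-planes for packing and covering integer programs*, Math. Program. **171** (2018), 331–359.

[10] W. Cook, R. Kannan, and A. Schrijver, *Chvátal closures for mixed integer programming problems*, Math. Program. **47** (1990), 155–174.

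[11] A. Del Pia, C. Wagner, and R. Weismantel, *A probabilistic comparison of the strength of split, triangle, and quadrilateral cuts*, Oper. Res. Lett. **39** (2011), 234–240.

[12] S. S. Dey, A. Iroume, and G. Wang, *The strength of multi-row aggregation cuts for sign-pattern integer programs*, Oper. Res. Lett. **46** (2018), arXiv:1711.06963.

[13] S. S. Dey and Q. Louveaux, *Split rank of triangle and quadrilateral inequalities*, Math. Oper. Res. **36** (2011), 432–461.

[14] S. S. Dey and J.-P. P. Richard, *Facets of two-dimensional infinite group problems*, Math. Oper. Res. **33** (2008), 140–166.

[15] P. Erdős and A. Rényi, *Probabilistic methods in group theory*, J. Analyse Math. **14** (1965), 127–138.

[16] R. E. Gomory, *An algorithm for integer solutions to linear programs*, Recent Advances in Mathematical Programming (R. L. Graves and P. Wolfe, eds.), McGraw-Hill, 1963.

[17] R. E. Gomory, *Some polyhedra related to combinatorial problems*, Linear Algebra Appl. **2** (1969), 451–558.

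[18] R. E. Gomory and E. L. Johnson, *Some continuous functions related to corner polyhedra, parts I and II*, Math. Program. **3** (1972), 23–85 and 359–389.

[19] B. Klopsch and V. F. Lev, *Generating abelian groups by addition only*, Forum Math. **21** (2009), 23–41.

[20] M. Kneser, *Abschätzung der asymptotischen Dichte von Summenmengen*, Math. Z. **58** (1953), 459–484.

[21] T. M. Lebair and A. Basu, *Approximation of minimal functions by extreme functions*, SIAM J. Optim. **28** (2018), arXiv:1708.04344.

[22] Q. Louveaux, L. Poirrier, and D. Salvagnin, *The strength of multi-row models*, Math. Program. Comput. **7** (2015), 113–148.

[23] C. McDiarmid, *On the method of bounded differences*, Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.
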